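# Coordination-Free Double Greedy with Random Back-off

Claude

*Autonomous unpublished manuscript*

## Abstract

The double greedy algorithm gives an optimal 1/2-approximation for maximizing a non-negative submodular function. Its coordination-free parallel version, CF-2g, acts on stale state, and has no constant guarantee in the worst case. We ask whether a short random pause before each element can take the place of coordination, and show that it can. Suppose the elements are processed during independent random time intervals, each containing any given instant with probability at most $\delta\le 1/4$. Then CF-2g has expected approximation factor at least $(1-3\delta)/2$ for every non-negative submodular function. In particular, if processing times are independent with mean at most $\tau$, an independent back-off of length $O(\tau/\varepsilon)$ yields $1/2-\varepsilon$. This holds for any arrival pattern, however many elements contend. The loss is tight up to a factor of three. If independence is weakened to $k$-wise independence, for any fixed $k$, no constant factor is guaranteed.

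## 1 Introduction

Let $F:2^V\to\mathbb R_{\ge0}$ be a submodular function on $N$ elements, with maximum value $F^*$. The double greedy algorithm of Buchbinder et al. [2] finds a set of expected value at least $F^*/2$. No larger constant is possible with polynomially many evaluations of $F$ [3]. The algorithm is serial, since each decision depends on all the earlier ones.

Pan et al. [1] proposed CF-2g, in which threads apply the double greedy rule to whatever they find in shared memory. They bounded its loss by the total error in the marginal gains that the threads compute. They evaluated this bound for max cut and for set cover with disjoint sets, assuming a uniformly random order. For other functions the total error can far exceed $F^*$, and in a bad order the approximation factor can tend to zero. Their remedy is a second algorithm, CC-2g, which uses concurrency control.

Networks handle contention in a cheaper way: each sender waits for a random time [4]. This suggests a question. *Can random back-off replace concurrency control in double greedy, and how long must the back-off be?*

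To make collisions rare, the back-off window would have to grow with the number of contenders, which would serialize the computation. We show that collisions need not be rare. A window of constantly many processing times suffices, even though each element may then be concurrent with a constant fraction of the ground set.

Our contributions are as follows.

1. We prove that CF-2g achieves $(1-3\delta)/2$ whenever no element can be predicted to be in progress with probability above $\delta\le1/4$, in a sense defined in Section 3. The bound holds for all non-negative submodular functions. It covers independent back-off, independent stragglers, and local shuffling under a fixed thread schedule.
2. We show that this loss cannot be improved beyond $\delta/2$, and that $k$-wise independent back-off can fail completely.
3. We show that back-off does not similarly help CC-2g. With any fixed number of random time slots, almost all of its transactions can fail.

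## 2 Double greedy without coordination

We write $x_+=\max(x,0)$ and
$$p(a,b)=\frac{a_+}{a_++b_+},$$
with an arbitrary value in $[0,1]$ when the denominator vanishes.

The serial algorithm starts from $A=\emptyset$ and $B=V$. For each element $e$ in turn, it computes $\Delta_+(e)=F(A\cup e)-F(A)$ and $\Delta_-(e)=F(B\setminus e)-F(B)$. With probability $p(\Delta_+(e),\Delta_-(e))$ it *accepts* $e$ by adding it to $A$. Otherwise it *rejects* $e$ by removing it from $B$.

CF-2g performs these steps as concurrent transactions on shared copies of $A$ and $B$. Algorithm 1 differs from it only in line 1.

> **Algorithm 1:** CF-2g with back-off, run for each element $e$ on its release
>
> 1. Wait for a time drawn from $\mathrm{Unif}(0,W)$.
> 2. *Start:* read the shared sets, obtaining the view $\hat A_e,\hat B_e$.
> 3. Set $\Delta_+^{\max}(e)=F(\hat A_e\cup e)-F(\hat A_e)$ and $\Delta_-^{\max}(e)=F(\hat B_e\setminus e)-F(\hat B_e)$.
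> 4. Draw $u_e\sim\mathrm{Unif}(0,1)$.
> 5. *Commit:* accept $e$ if $u_e<p(\Delta_+^{\max}(e),\Delta_-^{\max}(e))$, and reject it otherwise.

We order the elements by their commits, breaking ties by a fixed order on $V$. Let $\iota(e)$ be the position of $e$, and let $\sigma(e)<\iota(e)$ be the number of commits made before $e$ starts. Let $A^i,B^i$ be the shared sets after $i$ commits. The output is $A_{CF}=A^N=B^N$.

Since $A$ only grows and $B$ only shrinks,
$$A^{\sigma(e)}\subseteq\hat A_e\subseteq A^{\iota(e)-1},\qquad B^{\sigma(e)}\supseteq\hat B_e\supseteq B^{\iota(e)-1}.\tag{1}$$
Reads need not be atomic. We let an adversary choose any view satisfying (1), as a function of $e$, its timing, and the commits that precede its own.

## 3 Smooth executions

We say that $e$ is *in flight* at commit $j$ if $\sigma(e)<j<\iota(e)$. Our condition is that this event is unlikely even for an observer who knows how the computation proceeds in the absence of $e$. A *run* is a sequence of distinct elements, each marked as accepted or rejected.

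**Definition 3.1.** A random execution of CF-2g is *$\delta$-smooth* if for each $e\in V$ there is a random run $Z_e$, not containing $e$, such that:

- (i) the commits preceding that of $e$ form a prefix of $Z_e$;
- (ii) $P(\sigma(e)<j<\iota(e)\mid Z_e)\le\delta$ for every $j$;
- (iii) $u_e$ is independent of $(Z_e,\sigma(e),\iota(e),\hat A_e,\hat B_e)$.

Smoothness can come from the timing or from the order. Both of the following lemmas are proved in Appendix A. In the first, an adversary chooses a release time $r_e$ for each element. After each commit it may reschedule the unreleased elements, knowing only $F$ and the commits so far.

**Lemma 3.2.** *Suppose $e$ starts at time $r_e+s_e$ and commits at time $r_e+t_e$, where $0\le s_e\le t_e$. Suppose the intervals $[s_e,t_e]$ and the draws $u_e$ are all mutually independent. If $P(x\in[s_e,t_e])\le\delta$ for all $e$ and $x$, then the execution is $\delta$-smooth.*

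**Lemma 3.3.** *Fix a schedule in which the transaction in position $i$ starts after $\sigma_i<i$ commits. Partition the positions into groups, and partition $V$ into blocks of matching sizes. Assign each block to its group by a uniformly random bijection, independently of the other blocks and of the draws. If $|\{i\in G:\sigma_i<j<i\}|\le\delta|G|$ for every group $G$ and every $j$, then the execution is $\delta$-smooth.*

## 4 Analysis

### 4.1 Approximation of CF-2g

**Theorem 4.1.** *Let $F$ be a non-negative submodular function and let $\delta\le1/4$. Every $\delta$-smooth execution of CF-2g satisfies*
$$E[F(A_{CF})]\ \ge\ \frac{1-3\delta}{2}\,F^*+\frac{1+3\delta}{4}\,\big(F(\emptyset)+F(V)\big).$$

The proof is in Appendix B. It does not show that the computed marginals are accurate, because they need not be. Instead, it uses the fact that both marginals of a waiting element can only decrease. We bound the harm done by a stale view by the drop in a *bounded* monotone function of the two marginals. Each part of this drop occurs while the element is in flight with probability at most $\delta$. The ranges of these functions are then charged to two telescoping sums, one from an optimal set up to $V$ and one from it down to $\emptyset$.

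In each example below, the theorem applies when the stated $\delta$ is at most $1/4$.

**Example: back-off.** In Algorithm 1, suppose the durations $L_e=t_e-s_e$ are independent of each other, of the waits and of the draws, with $E[L_e]\le\tau$. Their distributions may be unbounded and may differ between elements. Conditioning on $L_e$ gives $P(x\in[s_e,t_e])\le\tau/W$. Hence $\delta=\tau/W$, and
$$E[F(A_{CF})]\ge\Big(\frac12-\frac{3\tau}{2W}\Big)F^*.$$
So we obtain $1/2-\varepsilon$ with each element decided within expected time $O(\tau/\varepsilon)$ of its release. This needs no barriers, shared randomness, or knowledge of the contention.

**Example: slots.** Each element chooses one of $m$ time slots independently and uniformly. All transactions in a slot read at its beginning and commit before the next slot begins. Here $\delta=1/m$, and all elements in a slot share the values $F(\hat A)$ and $F(\hat B)$. We obtain the factor $\frac12-\frac{3}{2m}$ in $m$ parallel rounds with at most $2N+2m$ evaluations of $F$, essentially the serial cost.

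The bound of [1] can be vacuous in this setting. For $F(X)=\min(1,|X|)-|X|/N$, nearly all elements of the first slot overestimate their gain by 1. The total error is then of order $N/m$, while $F^*<1$.

**Example: stragglers.** The elements are processed one at a time in an arbitrary fixed order. Each write is, independently with probability $q$, withheld until the end. This is modelled by taking $r_e=0$ and, for the $i$th element, $s_e$ uniform on $(i,i+1)$ and $t_e\in\{s_e,N+1\}$. Lemma 3.2 gives $\delta=q$.

**Example: local shuffling.** Cut an arbitrarily ordered input into blocks of at least $K$ elements, and shuffle each block. Run CF-2g on $P$ threads, under any schedule fixed independently of the shuffles and draws. At most $P-1$ transactions are in flight at any commit, so Lemma 3.3 gives $\delta=(P-1)/K$. Thus blocks of size $O(P/\varepsilon)$ suffice, regardless of $N$ and of how long individual threads stall.

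If instead each transaction spans at most $\tau$ other commits, we get $\delta=\tau/K$. With a single block the factor is $\frac12-\frac{3\tau}{2N}$. Up to the constant, this extends to all non-negative submodular functions the factor $\frac12-\frac\tau N$ that follows from [1] for max cut.

### 4.2 Tightness of the bound

The remaining results are proved in Appendix C.

**Theorem 4.2.** *Fix an integer $m\ge2$. There are non-negative submodular functions, with $N\to\infty$, on which CF-2g with $m$ independent uniform slots has*
$$E[F(A_{CF})]\le\Big(\frac12-\frac1{2m}+o(1)\Big)F^*.$$
*The same holds for Algorithm 1 with simultaneous releases, durations $\tau$, window $W=m\tau$, and suitable views.*

The worst-case loss of uniform back-off is therefore $\Theta(\tau/W)$ for $W=m\tau$ with $m\ge4$.

### 4.3 Limited independence

In the slot model, any two elements are concurrent with probability $1/m$. For cut functions, such pairwise information is enough to bound the total error in the marginals. For general functions, no guarantee can be derived from it.

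**Theorem 4.3.** *Fix a prime $m$ and an integer $k\ge2$. For infinitely many $N$, there are a non-negative submodular $F$ and a $k$-wise independent uniform assignment of the elements to $m$ slots such that*
$$E[F(A_{CF})]\le O\Big(\frac{(\log N)^{(k-1)(m-1)}}{N}\Big)F^*.$$

The assignment is the standard one given by a random low-degree polynomial.

### 4.4 Scalability of CC-2g

CC-2g [1] also maintains the set $\tilde A$, which is $A$ together with the elements in flight, and the set $\tilde B$, which is $B$ without them. From these it computes the lower bounds
$$\Delta_+^{\min}(e)=F(\tilde A\cup e)-F(\tilde A\setminus e),\qquad\Delta_-^{\min}(e)=F(\tilde B\setminus e)-F(\tilde B\cup e).$$
A transaction *fails*, and must be redone serially, if $u_e$ lies between $p(\Delta_+^{\min},\Delta_-^{\max})$ and $p(\Delta_+^{\max},\Delta_-^{\min})$. In the slot model, all transactions of a slot are in flight when they read.

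**Proposition 4.4.** *Fix $m$. There are non-negative submodular functions on which CC-2g with $m$ independent uniform slots has $(1-o(1))N$ failed transactions in expectation.*

So back-off protects the approximation of CF-2g for every function, but it does not protect the parallelism of CC-2g.

## 5 Related work

**Concurrent greedy algorithms.** The closest work is that of Pan et al. [1], who introduced both parallel algorithms. The function in Theorem 4.3 extends their example of a bad order [1, Appendix H.2] from a partition matroid to a linear matroid. Kawarabayashi and Schwartzman [5] obtain $1/2-\varepsilon$ for directed cut by coloring the vertices randomly with $O(1/\varepsilon)$ colors, deleting the monochromatic edges, and running double greedy one color at a time. That argument relies on the objective being a sum over edges. Gharesifard and Smith [6] study greedy decisions with missing information for monotone functions.

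**Algorithms with few rounds.** Chen, Feldman and Karbasi [7] and Ene, Nguyen and Vladu [8] achieve $1/2-\varepsilon$ in $\tilde O(1/\varepsilon)$ synchronous rounds. Ene and Nguyen [9] reduce this to $O(\log(1/\varepsilon))$ rounds, and a constant number in expectation, using $O(N/\varepsilon+N\log N)$ evaluations. Our slot algorithm uses more rounds than theirs, but only $2N+O(1/\varepsilon)$ evaluations. These algorithms update a global fractional solution in each round, and do not address stale reads or online arrivals.

Our proof uses the potential of [2]. Decreasing marginals serve as a measure of progress in [7, 8], and [7] observes that large gains outweigh the loss to the optimum. Li, Liu and Vondrák [10] exploit the slack in the double greedy inequality, as we also do. Comparing a run with one that omits an element is familiar from the analysis of random partitions by Barbosa et al. [11].

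**Noisy schedules.** Aspnes [12] and Alistarh, Censor-Hillel and Shavit [13] show that randomness in a schedule gives progress guarantees for shared-memory algorithms. Here it gives a guarantee on the quality of the output.

## 6 Conclusion and future work

Under the independence assumptions of Section 3, a back-off of $O(1/\varepsilon)$ processing times brings coordination-free double greedy within $\varepsilon$ of the optimal factor. We have not determined the exact coefficient of $\delta$ in the loss, which lies between $1/2$ and $3/2$. Our lower bound also exploits the abrupt start of the uniform distribution. Whether a back-off density that rises and falls gradually can lose only $o(\tau/W)$ remains open.

## A Proofs of smoothness

We condition throughout on any private randomness of the adversary.

**Proof of Lemma 3.2.** Fix $e$, and let $\omega$ consist of the intervals and draws of all other elements. Let $Z_e$ be the run produced from $\omega$ when $e$ never commits, and let $x_j$ be the time of its $j$th commit.

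Releases and views depend on other elements only through earlier commits. By induction over the commits, the real and modified executions therefore agree until $e$ commits. This gives (i). It also shows that $r_e$ is the same in both executions, so $Z_e$, the $x_j$ and $r_e$ are functions of $\omega$.

If $\sigma(e)<j<\iota(e)$, then $x_j-r_e\in[s_e,t_e]$. Given $\omega$, this has probability at most $\delta$. Averaging over the values of $\omega$ that produce a given $Z_e$ yields (ii). Finally, the tuple in (iii) is a function of $(\omega,s_e,t_e)$, which is independent of $u_e$. ∎

**Proof of Lemma 3.3.** Let $e$ belong to the block assigned to $G$. Let $\omega$ consist of the assignments of the other blocks, the relative order of the other elements in the block of $e$, and all draws except $u_e$. Given $\omega$, the position $\iota(e)$ is uniform on $G$.

Let $Z_e$ be the run preceding $e$ when $e$ takes the last position of $G$. It is a function of $\omega$. If $e$ takes position $i\in G$ instead, the positions before $i$ hold the same elements, which receive the same views and make the same decisions. This gives (i). The hypothesis on $G$ gives (ii), first conditionally on $\omega$ and then by averaging. The tuple in (iii) is a function of $(\omega,\iota(e))$, which is independent of $u_e$. ∎

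## B Proof of the approximation bound

The main step concerns a single element. In the application, $a_j$ and $b_j$ are its marginals after $j$ commits. The number $\ell_j$ is the loss from deciding it against the optimum, and $w_j$ is an upper bound on that loss.

**Lemma B.1.** *Let $a_j,b_j,\ell_j,w_j$ for $0\le j\le n$ be real numbers. Suppose that $a_j$ and $b_j$ are non-increasing, that $w_j$ is non-negative and non-decreasing, and that*
$$-a_j\le\ell_j\le\min(b_j,w_j).$$
*Let $I\le J$ be random indices with $P(I<j\le J)\le\delta\le1/4$ for all $j$. Let $\hat a\in[a_J,a_I]$ and $\hat b\in[b_J,b_I]$ be random, and put $p=p(\hat a,\hat b)$. Then*
$$E\big[p(2\ell_J-a_J)-(1-p)b_J\big]\le3\delta\,E[w_J].$$

**Proof.** Define the constants
$$\nu=(-b_n)_+,\qquad\kappa=\max\{\nu/2,\ \ell_0,\dots,\ell_n\}.$$
Every $b_j$ is at least $-\nu$. If $\nu>0$, then also $a_j\ge a_n\ge-b_n=\nu$ for every $j$.

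If $\kappa=0$, then $b_j\ge0$, $\ell_j\le0$ and $a_j\ge0$ for all $j$, and the claim is immediate. So assume $\kappa>0$. Write $a,b,\ell$ for $a_J,b_J,\ell_J$, and set
$$z=(\kappa-w_J)_+\in[0,\kappa],\qquad G(t)=t(2\ell-a)-(1-t)b+\tfrac34z.$$
We will construct a non-random function $\Psi$, non-decreasing in both arguments, such that
$$G(p)\le\Psi(\hat a,\hat b)-\Psi(a,b)\quad\text{always},\qquad\Psi(a_0,b_0)-\Psi(a_n,b_n)\le3\kappa.\tag{2}$$

This suffices. Writing $\Psi_j=\Psi(a_j,b_j)$, which is non-increasing in $j$, we get
$$E[G(p)]\le E[\Psi_I-\Psi_J]=\sum_{j=1}^n(\Psi_{j-1}-\Psi_j)\,P(I<j\le J)\le3\delta\kappa.$$
Since $\kappa\le w_J+z$ and $3\delta\le\frac34$, the right side is at most $3\delta E[w_J]+\frac34E[z]$. Subtracting $\frac34E[z]$ proves the lemma.

To prove (2), we compare $p$ with the exact threshold $\pi=p(a,b)$. Suppose $(a,b)\ne(0,0)$. Since $a+b\ge0$, we have $a_++b_+>0$. We claim that whenever $G(\pi)\le0$,
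$$p>\pi\ \Longrightarrow\ b>0\ \text{ and }\ G(p)\le G(1)_+\,\frac{\hat a_+-a_+}{\hat a_++b},\tag{3}$$
$$p<\pi\ \Longrightarrow\ a>0\ \text{ and }\ G(p)\le G(0)_+\,\frac{\hat b_+-b_+}{\hat b_++a}.\tag{4}$$

Indeed, $p>\pi$ implies $\pi<1$, so $b>0$. As $G$ is affine, $G(p)=(1-\theta)G(\pi)+\theta G(1)$, where $1-\theta=(1-p)/(1-\pi)$. From $\hat b\ge b$ we get $1-p\ge b/(\hat a_++b)$, while $1-\pi=b/(a_++b)$. Hence $\theta\le(\hat a_+-a_+)/(\hat a_++b)$, which gives (3). The proof of (4) is symmetric.

We build $\Psi$ from the non-decreasing functions $\phi_c(x)=x_+/(x_++c)$, for $c>0$. They take values in $[0,1]$ and satisfy
$$\phi_c(y)-\phi_c(x)=\frac{c\,(y_+-x_+)}{(y_++c)(x_++c)}.$$
We consider two cases, according to which term attains the maximum defining $\kappa$.

**Case 1: $\kappa=\ell_k$ for some $k$.** Take
$$\Psi(x,y)=3\kappa\,\phi_\kappa(x)+\nu\,\phi_\nu(y),$$
omitting the second term if $\nu=0$. Using $(a_n)_+\ge\nu$ and then $\kappa+\nu\le3\kappa$,
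$$\Psi_0-\Psi_n\le3\kappa\Big(1-\frac{\nu}{\kappa+\nu}\Big)+\nu\le3\kappa.$$

If $z>0$, then $w_J<\kappa\le w_k$, so $J<k$. It follows that $b\ge b_k\ge\kappa$ and $\ell\le w_J=\kappa-z$. Thus, whether or not $z>0$,
$$\ell+z\le\mu:=\min(b,\kappa),\qquad z\le b_+.\tag{5}$$
If $a=b=0$, then $\ell=z=0$ and $G$ vanishes, so (2) holds. Otherwise, we first check that $G(\pi)\le0$.

- If $b\le0$, then $a>0$, $\pi=1$ and $z=0$. So $G(\pi)=2\ell-a\le0$.
- If $a\le0$, then $b>0$ and $\pi=0$. So $G(\pi)=\frac34z-b\le0$.
- If $a,b>0$, then $\ell\le b-z$ gives
$$-(a+b)G(\pi)\ge(a-b)^2+\tfrac14z(5a-3b).$$
The right side is affine in $z\in[0,b]$. At the endpoints it equals $(a-b)^2$ and $a^2-\frac34ab+\frac14b^2$, which are both non-negative.

This settles $p=\pi$. Next suppose $p>\pi$, so that $b\ge\mu>0$. By (5), $G(1)\le2\mu-a$ and $a\ge-\ell\ge-\mu$. We also have
$$(2\mu-a)_+(a_++\mu)\le3\mu^2,$$
since the product is at most $3\mu\cdot\mu$ for $a\le0$, and at most $9\mu^2/4$ for $a\ge0$. By (3),
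$$G(p)\le\frac{3\mu^2(\hat a_+-a_+)}{(\hat a_++\mu)(a_++\mu)}\le3\kappa\big(\phi_\kappa(\hat a)-\phi_\kappa(a)\big).$$
The last step holds because the middle expression is non-decreasing in $\mu$, and $\mu\le\kappa$.

Finally suppose $p<\pi$. If $b\ge0$, then $G(0)\le0$ by (5), and (4) gives $G(p)\le0$. If $b<0$, then $z=0$, $G(0)=-b\le\nu$, and $a\ge\nu>0$. In that case (4) gives
$$G(p)\le\frac{\nu\,\hat b_+}{\hat b_++\nu}=\nu\big(\phi_\nu(\hat b)-\phi_\nu(b)\big).$$
This proves (2) in Case 1.

**Case 2: $\kappa=\nu/2$.** Take $\Psi(x,y)=3\kappa\,\phi_\nu(y)$, whose values lie in $[0,3\kappa]$.

Here $a\ge2\kappa$ and $\ell\le\min(\kappa,w_J)=\kappa-z$. So $2\ell-a\le-2z$, and in particular $G(1)\le0$. If $b\le0$, then $\pi=1$ and $G(\pi)\le0$. If $b>0$, then $a\ge z$ gives
$$(a+b)G(\pi)\le-2az-b^2+z(a+b)\le-(z^2-zb+b^2)\le0.$$
Thus $G(p)\le0$ whenever $p\ge\pi$.

For $p<\pi$, note that $G(0)\le\kappa-b$ and
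$$(\kappa-b)_+(b_++\nu)\le3\kappa\nu.$$
Indeed, the product is at most $(\kappa+\nu)\nu$ for $-\nu\le b\le0$, and at most $\kappa(\kappa+\nu)$ for $b\ge0$. Applying (4) with $a\ge\nu$,
$$G(p)\le\frac{3\kappa\nu\,(\hat b_+-b_+)}{(\hat b_++\nu)(b_++\nu)}=3\kappa\big(\phi_\nu(\hat b)-\phi_\nu(b)\big).$$
This proves (2) in Case 2. ∎

**Proof of Theorem 4.1.** Let $OPT$ be an optimal set. As in [2], define
$$O^i=(OPT\cup A^i)\cap B^i,\qquad\Phi^i=F(A^i)+F(B^i)+2F(O^i).$$
Let $d_e=\Phi^{\iota(e)-1}-\Phi^{\iota(e)}$. Since $O^0=OPT$ and $O^N=A_{CF}$,
$$\sum_e d_e=F(\emptyset)+F(V)+2F^*-4F(A_{CF}).\tag{6}$$

Fix $e$ and condition on $Z_e$. For the moment, let $A^j,B^j,O^j$ denote the sets obtained from the first $j$ terms of $Z_e$, and let $D^j$ be the set of elements in those terms. By (i), these agree with the real execution for $j\le\iota(e)-1$. Define
$$a_j=F(A^j\cup e)-F(A^j),\qquad b_j=F(B^j\setminus e)-F(B^j).$$
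Both sequences are non-increasing by submodularity.

Put $I=\sigma(e)$, $J=\iota(e)-1$, $\hat a=\Delta_+^{\max}(e)$ and $\hat b=\Delta_-^{\max}(e)$. By (1) and submodularity, $\hat a\in[a_J,a_I]$ and $\hat b\in[b_J,b_I]$. By (ii), $P(I<j\le J\mid Z_e)\le\delta$. By (iii), given all these variables, $e$ is accepted with probability $p(\hat a,\hat b)$.

**Case 1: $e\notin OPT$.** Set
$$\ell_j=F(O^j)-F(O^j\cup e),\qquad w_j=F(OPT\cup D^j)-F(OPT\cup D^j\cup e).$$
Optimality gives $w_0\ge0$, and submodularity shows that $w_j$ is non-decreasing. The inclusions $A^j\subseteq O^j\subseteq B^j\setminus e$ and $O^j\subseteq OPT\cup D^j$ give $-a_j\le\ell_j\le\min(b_j,w_j)$. If $e$ is accepted, then $d_e=2\ell_J-a_J$. If it is rejected, then $d_e=-b_J$. So Lemma B.1 applies.

**Case 2: $e\in OPT$.** Set
$$\ell_j=F(O^j)-F(O^j\setminus e),\qquad w_j=F(OPT\setminus D^j)-F\big(OPT\setminus(D^j\cup e)\big).$$
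Again $w_j$ is non-negative and non-decreasing. The inclusions $A^j\subseteq O^j\setminus e\subseteq B^j\setminus e$ and $OPT\setminus D^j\subseteq O^j$ give $-b_j\le\ell_j\le\min(a_j,w_j)$. If $e$ is rejected, then $d_e=2\ell_J-b_J$. If it is accepted, then $d_e=-a_J$. So Lemma B.1 applies with $a$ and $b$ exchanged.

Write $w(e)$ for $w_J$. In both cases, removing the conditioning gives $E[d_e]\le3\delta E[w(e)]$.

The set $D^J$ consists of the elements that really commit before $e$. In every execution, the weights therefore telescope along the commit order:
$$\sum_{e\notin OPT}w(e)=F^*-F(V),\qquad\sum_{e\in OPT}w(e)=F^*-F(\emptyset).$$
Combining this with (6),
$$F(\emptyset)+F(V)+2F^*-4E[F(A_{CF})]\le3\delta\big(2F^*-F(\emptyset)-F(V)\big),$$
which rearranges to the theorem. ∎

## C Proofs of the lower bounds

### C.1 Example: a directed cut with a misleading start

**Proof of Theorem 4.2.** Put $\delta=1/m$, and split $V$ into two sets $V_1,V_2$ of size $n\ge2$. For $X\subseteq V$, let $x(X)=|X\cap V_1|/n$ and $y(X)=|X\cap V_2|/n$. Define
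$$F(X)=(1+\delta)\,x(1-y)+(1-\delta)\,y(1-x)+\frac{1\{X\cap V_2\neq\emptyset\}+1\{V_1\not\subseteq X\}}{\sqrt n}.$$
The first two terms form a directed cut function, and both indicators are submodular. So $F$ is non-negative and submodular, and $F^*\ge F(V_1)=1+\delta$. The cut function has marginal $(1+\delta-2y)/n$ on $V_1$ and $(1-\delta-2x)/n$ on $V_2$.

In the first slot, the indicators add $n^{-1/2}$ to $\Delta_-^{\max}$ on $V_1$ and to $\Delta_+^{\max}$ on $V_2$. Each element of $V_1$ in this slot is therefore rejected, and each element of $V_2$ accepted, with probability $1-O(n^{-1/2})$. With probability tending to one, both indicators are from then on constant on all sets between $A$ and $B$.

We claim that after $j$ slots, for $1\le j\le m$, the following limits hold in probability as $n\to\infty$:
$$x(A)\to\tfrac{(j-1)\delta}2,\qquad x(B)\to1-\tfrac{(j+1)\delta}2,\qquad y(A)\to\tfrac{(j+1)\delta}2,\qquad y(B)\to1-\tfrac{(j-1)\delta}2.$$
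By the law of large numbers, the fraction of each $V_i$ in each slot tends to $\delta$. This gives the claim for $j=1$.

Suppose it holds for some $j<m$. Substituting into the marginals shows that, in the next slot, both $n\Delta_+^{\max}$ and $n\Delta_-^{\max}$ tend to $1-j\delta>0$ on both $V_1$ and $V_2$. So the acceptance probabilities tend to $1/2$. The decisions within a slot are conditionally independent, and the claim for $j+1$ follows by Chebyshev's inequality.

Taking $j=m$ gives $x(A_{CF})\to(1-\delta)/2$ and $y(A_{CF})\to(1+\delta)/2$. Since $F$ is uniformly bounded, $E[F(A_{CF})]\to(1-\delta^2)/2$. Dividing by $1+\delta$ proves the first statement.

For Algorithm 1, release every element at time 0. Let a transaction starting in $[(j-1)\tau,j\tau)$ read the state just before time $j\tau$. It sees exactly the transactions that started before $(j-1)\tau$, so the output has the same distribution as with $m$ slots. ∎

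### C.2 Example: polynomial hashing

**Proof of Theorem 4.3.** Let $V=\mathbb F_m^d$, so that $N=m^d$. Assign $e$ to slot $h(e)\in\{0,\dots,m-1\}$, where $h$ is a uniformly random polynomial of total degree at most $k-1$.

Given $k$ distinct points, for each of them there is a product of $k-1$ affine functions that is non-zero there and vanishes at the others. Evaluation at these points is therefore a surjective linear map. Hence the slots are uniform and $k$-wise independent.

Let $\mathcal P$ be the space of polynomial functions on $V$ of degree at most $D=(k-1)(m-1)$. Let $r(X)$ be the rank of the evaluation functionals on $\mathcal P$ at the points of $X$. Define
$$R=r(V)\le(d+1)^D,\qquad\lambda=R/N,\qquad F(X)=r(X)-\lambda|X|.$$
The function $F$ is submodular, and $\lambda\to0$ as $d\to\infty$.

Let $U\subseteq V$ be a basis, so that $|U|=r(U)=R$. Translations preserve $\mathcal P$, so each $U+v$ is also a basis, and $r(X)\ge|X\cap(U+v)|$. Averaging over $v\in V$ gives $r(X)\ge\lambda|X|$. Thus $F$ is non-negative. Also $F^*\ge F(U)=(1-\lambda)R$.

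Consider an element $e$ in slot $j$. The polynomial $\prod_{i=0}^{j-1}(h-i)$ belongs to $\mathcal P$. It vanishes on all earlier slots, and hence on $\hat A_e$, but it does not vanish at $e$. Therefore $\Delta_+^{\max}(e)=1-\lambda$. Monotonicity of $r$ gives $\Delta_-^{\max}(e)\le\lambda$. So every element is accepted with probability at least $1-\lambda$, and
$$E[F(A_{CF})]\le R-\lambda(1-\lambda)N=\lambda R\le\frac{\lambda}{1-\lambda}F^*.$$
Since $\lambda\le(1+\log_mN)^D/N$, the theorem follows. ∎

### C.3 Example: set cover with overlapping sets

**Proof of Proposition 4.4.** Split $V$ into a set $H$ of size $\lceil\sqrt N\rceil$ and its complement $Q$. With $\lambda=1/N$, define the non-negative submodular function
$$F(X)=\sum_{e\in Q}\min\big(1,|X\cap(H\cup e)|\big)+\lambda|Q\setminus X|+N|H\setminus X|.$$
Every marginal gain of an element of $H$ is at most $|Q|-N<0$, so these elements are always rejected.

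Suppose $e\in Q$ shares its slot with an element of $H$, which happens with probability $1-(1-1/m)^{|H|}\to1$. Then $\hat A_e$ is disjoint from $H$, while $\tilde A$ and $\hat B_e$ both meet $H$. Hence
$$\Delta_+^{\max}(e)=1-\lambda,\qquad\Delta_+^{\min}(e)=-\lambda,\qquad\Delta_-^{\min}(e)\le\Delta_-^{\max}(e)=\lambda.$$
The lower threshold is 0 and the upper threshold is at least $1-\lambda$. So $e$ fails with conditional probability at least $1-\lambda$. Summing over $Q$ gives $(1-o(1))N$ expected failures. ∎
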